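# The Growth Rate Guaranteed by the Distribution of Returns in Markets with Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without transaction costs, the i.i.d. market has the smallest optimal growth rate among stationary markets with a given one-period distribution. With proportional costs this fails even in a horse race. We find two single-letter formulas for the smallest rate, for long-only investment and any compactly supported distribution of nonzero price relative vectors. On any compact set of such vectors, this rate is also the largest lower semicontinuous function of the empirical distribution that an investor can secure on every sequence. It can exceed the rate of the best constant rebalanced portfolio, and we characterize when the two agree. They agree in every horse race and, for small enough costs, for every fixed distribution with no redundant asset. With $m$ assets, a universal policy attains the rate with regret $O(n^{1-2/(m+1)})$. For $m\ge5$ and equal cost rates in $(0,1/3)$, every policy has worst-case regret $\Omega(n^r)$, where $r=\max\{1-4/m,\,1-2/(m-4)\}$.**

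***Index Terms*—Constant rebalanced portfolios, convex order, least favorable markets, proportional transaction costs, universal investment.**

## I. Introduction

We ask how fast wealth can be guaranteed to grow, under proportional transaction costs, when the distribution of the returns is given but their dependence over time is not. The question comes from two results of Iyengar and Cover [1], who found the optimal growth rates of independent and identically distributed (i.i.d.) and of stationary horse races with costs. In a horse race, memory lowers the entropy rate, which helps the investor. But it can also make the winner change more often, which raises the fees. It is therefore unclear which market is worst.

Without costs the question does not arise. Kelly [2] and Algoet and Cover [3] showed that conditionally log-optimum investment is growth optimal. In an i.i.d. market this means holding a constant rebalanced portfolio, which grows at the same rate in every stationary market with the same marginal. Hence the i.i.d. market is the worst one. Its growth rate, evaluated at the empirical distribution, is the benchmark of Cover's universal portfolio [4] and can be attained with logarithmic regret [5].

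With costs, optimal policies typically have a no-trade region. Their growth rates are known in special models [6], [7], and there is a general theory for a given market process [8]. Blum and Kalai [9] showed that the best constant rebalanced portfolio, net of its own fees, can be tracked with logarithmic regret. Benchmarks that depend on the order of the returns were treated in [1] for horse races and by Iyengar [10] for two assets. To our knowledge, neither the worst market with a given marginal nor the best benchmark depending only on the empirical distribution has been determined. We show that the two problems have the same answer, and we determine when that answer is the Blum–Kalai benchmark.

Our upper bounds on wealth use shadow prices, an idea due to Jouini and Kallal [11] and Cvitanić and Karatzas [12]. Our policies are generated by concave functions, in the spirit of Fernholz [13]. Kardaras and Robertson [14] solved a related worst-case problem in continuous time without costs, with the invariant density and covariance structure given. Mannor and Shimkin [15] studied rewards attainable as functions of empirical frequencies in stochastic games.

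Section II gives the model and the two formulas. Section III compares them with constant rebalancing. Section IV treats individual sequences, and Section V lists what remains open.

## II. Investment in the Least Favorable Market

We use the cost model of [1], with $m\ge2$ assets. Buying a dollar of asset $i$ costs $1+\lambda_i$, and selling it yields $1-\lambda_i$, where $0\le\lambda_i<1$. Put

$$\lambda=\max_i\lambda_i,\qquad \kappa=\log\frac{1+\lambda}{1-\lambda},\qquad \mathcal Y=\prod_{i=1}^m[1-\lambda_i,1+\lambda_i].$$

Logarithms are natural. Products, quotients, exponentials and inequalities of vectors are componentwise. The simplex of portfolios is $\mathcal B$.

Dollar holdings $a\in\mathbb R^m_+$ can be exchanged for $h\in\mathbb R^m_+$, written $h\preceq a$, if $\sum_i(h_i-a_i)+\sum_i\lambda_i|h_i-a_i|\le0$. Strict inequality means that money is discarded, which never helps. Equivalently,

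$$h\preceq a\iff \langle h,y\rangle\le\langle a,y\rangle\quad\text{for all }y\in\mathcal Y.\tag{1}$$

The investor starts with $a_0=\mathbf 1/m$. At time $t$ a policy chooses $h_t\preceq a_{t-1}$ as a measurable function of $x_1,\dots,x_{t-1}$. The price relative vector $x_t\in\mathbb R^m_+\setminus\{0\}$ is then revealed, and $a_t=h_tx_t$. The wealth is $S_n=\langle a_n,\mathbf 1\rangle$. By (1), a weighted average of policies is a policy, and its wealth is the weighted average of their wealths.

Throughout, $P$ is a distribution with compact support in $\mathbb R^m_+\setminus\{0\}$, and $X\sim P$. The optimal growth rate of a market is the supremum over policies of $\liminf_n n^{-1}E\log S_n$. The *guaranteed growth rate* $\underline g(P)$ is the infimum of the optimal growth rate over stationary markets with marginal $P$.

We first describe the investor's side. A *price index* is a function

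$$\ell(y)=\inf_{u\in C}\langle u,y\rangle,\qquad y\in\mathbb R^m_+,$$

where $C\subset\mathbb R^m_+$ is nonempty and $\ell(\mathbf 1)>0$. It is concave, nondecreasing and positively homogeneous. Define

$$f_\ell(x)=\inf_{y\in\mathcal Y}\log\frac{\ell(xy)}{\ell(y)}.\tag{2}$$

This function is upper semicontinuous and at most $\log\max_ix_i$. Without changing it, we may take $C$ closed and convex and $\ell(\mathbf 1)=1$. We call such an index *normalized*. It satisfies $1-\lambda\le\ell\le1+\lambda$ on $\mathcal Y$.

We use the minimax theorem in the following form [16]. Suppose that $L$ is continuous and convex in its first argument, which ranges over a compact convex set, and concave in its second, which ranges over a convex set. Then $\min\sup L=\sup\min L$.

*Lemma 1:* For every price index $\ell$ there is a policy such that, for every sequence and every $n$,

$$\log S_n\ge\sum_{t=1}^nf_\ell(x_t)-\kappa.$$

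*Proof:* Normalize $\ell$ and put $V(a)=\min_{y\in\mathcal Y}\langle a,y\rangle/\ell(y)$. For $a\ne0$, the minimax theorem gives

$$\sup_{u\in C}\min_{y\in\mathcal Y}\langle a-V(a)u,y\rangle=\min_{y\in\mathcal Y}\{\langle a,y\rangle-V(a)\ell(y)\}=0.$$

The supremum is attained, because the inner minimum tends to $-\infty$ as $\|u\|\to\infty$. Thus $V(a)u\preceq a$ for some $u\in C$. The policy makes this trade, using the $u$ of least Euclidean norm. Then, for $y\in\mathcal Y$,

$$\langle a_t,y\rangle=V(a_{t-1})\langle u,x_ty\rangle\ge V(a_{t-1})\ell(x_ty)\ge V(a_{t-1})e^{f_\ell(x_t)}\ell(y).$$

Hence $V(a_t)\ge V(a_{t-1})e^{f_\ell(x_t)}$. Finally, $V(a_0)\ge e^{-\kappa}$ and $S_n\ge V(a_n)$. □

We turn to the market's side. Let $\mathcal M(P)$ be the weakly compact set of laws of triples $(Y,X,Y')$ in which $X\sim P$, and $Y$ and $Y'$ have a common law on $\mathcal Y$. For $\mu\in\mathcal M(P)$ put

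$$\Psi(\mu)=E\max_{b\in\mathcal B}E\big[\log\langle b,XY'/Y\rangle\mid Y\big].\tag{3}$$

The *market generated by* $\mu$ is obtained by drawing $Y_0$ from the common law and then, given the past, drawing $(X_t,Y_t)$ from $\mu(\cdot\mid Y=Y_{t-1})$. The sequence $\{X_t\}$ is stationary with marginal $P$.

*Theorem 1:* For all cost rates and every $P$,

$$\underline g(P)=\min_{\mu\in\mathcal M(P)}\Psi(\mu)=\max_\ell\,E\inf_{y\in\mathcal Y}\log\frac{\ell(Xy)}{\ell(y)},\tag{4}$$

where $\ell$ ranges over price indices. The market generated by a minimizing $\mu$ has optimal growth rate $\underline g(P)$. The infimum defining $\underline g(P)$ is unchanged if it is restricted to ergodic markets.

*Remark 1:* The policy of Lemma 1 for a maximizing $\ell$ secures $\underline g(P)$ in all stationary markets with marginal $P$ at once. This policy and the least favorable market form a saddle point.

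*Proof:* We first note that

$$\Psi(\mu)=\sup_{b(\cdot)}E\log\langle b(Y),XY'/Y\rangle,\tag{5}$$

where $b(\cdot)$ ranges over continuous maps from $\mathcal Y$ to strictly positive portfolios. Indeed, mixing a portfolio with a fraction $\epsilon$ of the uniform one loses at most $-\log(1-\epsilon)$. So (3) is approached by measurable maps with finitely many strictly positive values. Each such map is a limit in probability of continuous maps into the convex hull of its values, and bounded convergence applies. By (5), $\Psi$ is convex and lower semicontinuous, so its minimum is attained.

Lemma 1 gives $\sup_\ell Ef_\ell(X)\le\underline g(P)$.

Next consider any policy in the market generated by $\mu$. Put $b_t=h_tY_{t-1}/\langle h_t,Y_{t-1}\rangle$, choosing $b_t$ uniform if $h_t=0$. By (1),

$$\langle a_t,Y_t\rangle\le\langle a_{t-1},Y_{t-1}\rangle\,\langle b_t,X_tY_t/Y_{t-1}\rangle.$$

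Given $Y_{t-1}$, the portfolio $b_t$ is independent of $(X_t,Y_t)$. Therefore $E\log S_n\le n\Psi(\mu)+\kappa$, and $\underline g(P)\le\min\Psi$.

It remains to show that $\min\Psi\le\sup_\ell Ef_\ell(X)$. Let $\mathcal N$ be the compact convex set of all laws of triples with $X\sim P$ and $Y,Y'\in\mathcal Y$. For $b(\cdot)$ as in (5) and continuous $\phi:\mathcal Y\to\mathbb R$, put

$$L(\mu;b,\phi)=E_\mu\big[\log\langle b(Y),XY'/Y\rangle+\phi(Y)-\phi(Y')\big].$$

This is continuous and affine in $\mu$ and concave in $(b,\phi)$. Its supremum over $(b,\phi)$ is $\Psi(\mu)$ on $\mathcal M(P)$ and $+\infty$ elsewhere. The minimax theorem gives

$$\min_{\mathcal M(P)}\Psi=\sup_{b,\phi}\min_{\mu\in\mathcal N}L(\mu;b,\phi).$$

Fix $(b,\phi)$. Set $u(y)=e^{\phi(y)}b(y)/y$, so that $\langle u(y),y\rangle=e^{\phi(y)}$, and let $\ell$ be the index of the compact set $u(\mathcal Y)$. Minimizing separately for each value of $X$, we obtain

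$$\min_{\mu\in\mathcal N}L=E\min_{y,y'}\log\frac{\langle u(y),Xy'\rangle}{\langle u(y'),y'\rangle}=E\min_{y'}\log\frac{\ell(Xy')}{\langle u(y'),y'\rangle}\le Ef_\ell(X),$$

because $\langle u(y'),y'\rangle\ge\ell(y')$. This proves (4) with a supremum over $\ell$.

To see that it is attained, take a maximizing sequence of normalized indices. They are concave and satisfy $0\le\ell_j(y)\le\max_iy_i$, so a subsequence converges on the open orthant. The limit agrees there with the index $\ell$ of its set of supergradients. By monotonicity,

$$\limsup_j\ell_j(z)\le\inf_{\epsilon>0}\ell(z+\epsilon\mathbf 1)=\ell(z)\qquad\text{for all }z\ge0.$$

Hence $\limsup_j f_{\ell_j}\le f_\ell$, and Fatou's lemma shows that $\ell$ is a maximizer.

Finally, let $\mu$ be a minimizer, with $Y\sim\nu$, and put $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\,\nu\otimes P\otimes\nu$. The chain generated by $\mu_\epsilon$ satisfies Doeblin's condition and is ergodic. By convexity, $\Psi(\mu_\epsilon)\le\Psi(\mu)+O(\epsilon)$. □

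The sets $u(\mathcal Y)$ in this proof are compact and strictly positive, so their functions $f_\ell$ are continuous. It follows that $\underline g$ is convex and weakly lower semicontinuous on the distributions over any fixed compact set.

## III. Constant Rebalanced Investment

Write $f_b$ for (2) when $\ell(y)=\langle b,y\rangle$ with $b\in\mathcal B$. By (1), $e^{f_b(x)}$ is the largest $w$ such that $wb\preceq bx$. Thus rebalancing to $b$ in every period has growth rate $G(b)=Ef_b(X)$, net of fees. The function $G$ is upper semicontinuous, and its maximum $G^*(P)$ is the Blum–Kalai benchmark.

Thus $G^*$ is the maximum in (4) over *linear* indices, while $\underline g$ is the maximum over *concave* ones. We now decide when they agree.

Suppose that $G(b)>-\infty$, so that $\langle b,X\rangle>0$ almost surely. An *execution price* for $b$ is a random vector $Y'\in\mathcal Y$, jointly distributed with $X$, that almost surely minimizes $\langle b,Xy\rangle/\langle b,y\rangle$ over $y\in\mathcal Y$. It equals the bid for assets being sold and the ask for assets being bought. Put

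$$A=\frac{Y'}{\langle b,Y'\rangle},\qquad Z=\frac{XY'}{\langle b,XY'\rangle}.\tag{6}$$

Then $bZ$ and $bA$ are the portfolios just before and just after the trade, valued at the execution price.

*Theorem 2:* Let $G(b)>-\infty$. Then $G(b)=\underline g(P)$ if and only if there is a triple in $\mathcal M(P)$ such that $Y'$ is an execution price for $b$ and

$$E[Z\mid Y]\le Y/\langle b,Y\rangle.\tag{7}$$

In that case rebalancing to $b$ is growth optimal in the market generated by the triple.

If $b$ is strictly positive, an equivalent condition is that, for some execution price, $E\psi(A)\le E\psi(Z)$ for every convex $\psi:\mathbb R^m\to\mathbb R$.

*Proof:* For $\mu\in\mathcal M(P)$, use the portfolio $bY/\langle b,Y\rangle$ in (3). Since $Y$ and $Y'$ have the same law,

$$\Psi(\mu)\ge E\log\frac{\langle b,XY'\rangle}{\langle b,Y\rangle}=E\log\frac{\langle b,XY'\rangle}{\langle b,Y'\rangle}\ge G(b).$$

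The second inequality is an equality exactly when $Y'$ is an execution price. The first is an equality exactly when $bY/\langle b,Y\rangle$ is conditionally log-optimum. A portfolio $\pi$ with finite expected log return is log-optimum for a return vector $W$ if and only if $E[W/\langle\pi,W\rangle]\le\mathbf 1$ [17, Theorem 16.2.1]. With $W=XY'/Y$, this condition is (7). Theorem 1 now gives the first two assertions.

Let $b$ be strictly positive. Both sides of (7) have inner product $1$ with $b$, so (7) must be an equality. Jensen's inequality then gives the convex order.

Conversely, Strassen's theorem [18] states that integrable laws in convex order have a coupling $(\tilde A,\tilde Z)$ with $E[\tilde Z\mid\tilde A]=\tilde A$. Given this pair, draw $Y$ from the law of $Y'$ conditioned on $A=\tilde A$. Independently, draw $(X,Y')$ from its law conditioned on $Z=\tilde Z$. This triple satisfies (7). □

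The best constant rebalanced portfolio always satisfies (7) on average.

*Lemma 2:* If $b$ maximizes $G$, it has an execution price with $EZ\le EA$.

*Proof:* Extend $G$ to nonzero nonnegative vectors by scale invariance, and fix $d\in\mathcal B$. Let $Y'_\epsilon$ be an execution price for $b+\epsilon d$. Define $A_\epsilon,Z_\epsilon$ by (6) from $b$ and $Y'_\epsilon$. Then

$$0\ge G(b+\epsilon d)-G(b)\ge E\log(1+\epsilon\langle d,Z_\epsilon\rangle)-E\log(1+\epsilon\langle d,A_\epsilon\rangle).$$

Take a weak limit $(X,Y')$ of $(X,Y'_\epsilon)$ along a sequence $\epsilon\to0$. The minimizing property is a closed condition in $(\epsilon,x,y')$, so $Y'$ is an execution price for $b$. Truncate $\langle d,Z_\epsilon\rangle$ at a fixed level, divide by $\epsilon$, pass to the limit, and remove the truncation. This gives $E\langle d,Z\rangle\le E\langle d,A\rangle$.

For every execution price, $Z$ is within a factor $e^{\kappa}$ of $X/\langle b,X\rangle$. The case $d=\mathbf 1/m$ shows that this vector is integrable. Hence the vectors $EZ-EA$, over all execution prices, form a compact convex set. If this set missed $-\mathbb R^m_+$, separation would give a $d\in\mathcal B$ having positive inner product with all its members. We have just ruled that out. □

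In a horse race, $X=o_ie_i$ with probability $p_i>0$. Let $y^i$ have $i$th entry $1-\lambda_i$ and $j$th entry $1+\lambda_j$ for $j\ne i$. By [1, Theorem 1], the i.i.d. race has optimal growth rate

$$g_{\rm iid}=\sum_ip_i\log(p_io_i)+\sum_ip_i(1-p_i)\log\frac{1-\lambda_i}{1+\lambda_i}.$$

*Theorem 3:* In a horse race with any cost rates, let $b$ maximize $G$ and put

$$Q(j\mid i)=b_jy^i_j/\langle b,y^i\rangle.$$

The Markov chain of winners with transition matrix $Q$ has stationary law $p$ and is least favorable. Rebalancing to $b$ is growth optimal in it, and

$$\underline g(P)=G^*(P)=g_{\rm iid}-\sum_ip_i\,D\big(p\,\|\,Q(\cdot\mid i)\big),\tag{8}$$

where $D$ is relative entropy. In particular, $\underline g(P)<g_{\rm iid}$ whenever some $\lambda_i>0$.

*Proof:* Finiteness of $G(b)$ forces $b$ to be strictly positive. When horse $i$ wins, the execution price is $y^i$ and $Z=e_i/b_i$. Since $\langle b,Z\rangle=\langle b,A\rangle=1$, Lemma 2 gives $EZ=EA$, which says that $pQ=p$.

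Give the triple $(y^i,o_je_j,y^j)$ probability $p_iQ(j\mid i)$. Then (7) holds with equality, and Theorem 2 applies. Also,

$$G(b)=\sum_jp_j\log\frac{(1-\lambda_j)o_jb_j}{\langle b,y^j\rangle}=\sum_{i,j}p_ip_j\log\frac{(1-\lambda_j)o_jQ(j\mid i)}{y^i_j},$$

which is (8). If some $\lambda_i>0$, the rows of $Q$ are not all equal, so they cannot all equal $p$. □

*Example 1:* Take the race of [1, Example 1], with three equally likely horses, odds $6$ and cost rates $0.2$. Since $G$ is symmetric and concave in $\log b$, the uniform portfolio is optimal. In the least favorable race the winner repeats with probability $1/4$. The optimal growth factor per period falls from $2(2/3)^{2/3}\approx1.526$ to exactly $3/2$. □

For small costs, the equality $\underline g=G^*$ extends to general markets.

*Theorem 4:* Suppose that the support of $P$ spans $\mathbb R^m$. There is a $\lambda_0(P)>0$ such that $\underline g(P)=G^*(P)$ whenever $\lambda\le\lambda_0(P)$. For such costs, a constant rebalanced portfolio is growth optimal in some stationary ergodic market with marginal $P$.

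*Remark 2:* The equality is exact at positive costs. In this range no policy, with or without a no-trade region, guarantees more than constant rebalancing from knowledge of $P$ alone.

*Proof:* We use the maximum norm. Let $R$ be the largest norm of a point in the support, and choose linearly independent support points $x^1,\dots,x^m$. Choose $\delta>0$ and $K$ so that every matrix whose $j$th column is within $2\delta$ of $x^j$, for each $j$, has an inverse of norm at most $K$. Let $B_j$ be the ball of radius $\delta$ about $x^j$, and set

$$\lambda_0=\min\Big\{\frac12,\ \frac\delta R,\ \frac{\min_jP(B_j)}{24mKR}\Big\}.$$

Take $b$ and $Y'$ from Lemma 2, and put $z^j=E[Z\mid X\in B_j]$. Then $z^j=s_j\tilde x^j$, where

$$s_j=E\big[\langle b,XY'\rangle^{-1}\mid X\in B_j\big]\in[1/(2R),\infty)$$

and $\tilde x^j$ is a weighted average of $XY'$ over the event $X\in B_j$. This average is within $\delta+\lambda R\le2\delta$ of $x^j$. So the $z^j$ form a basis, and we can write

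$$\frac y{\langle b,y\rangle}-EA=\sum_j\zeta_j(y)z^j,\qquad y\in\mathcal Y.$$

The left side has norm at most $e^\kappa-e^{-\kappa}\le6\lambda$, so $|\zeta_j|\le12KR\lambda$. Taking the inner product with $b$ gives $\sum_j\zeta_j=0$. Averaging over the law of $Y'$ gives $E\zeta_j(Y')=0$.

Now let $(Y,X,Y')$ have density

$$1+\sum_j\zeta_j(y)\frac{1\{x\in B_j\}}{P(B_j)}$$

with respect to the product of the law of $Y'$ and the law of $(X,Y')$. This density is at least $1/2$, and the two identities for $\zeta_j$ show that it preserves both marginals. Moreover,

$$E[Z\mid Y]=EZ+\frac Y{\langle b,Y\rangle}-EA\le\frac Y{\langle b,Y\rangle}.$$

Theorem 2 applies. The lower bound on the density gives Doeblin's condition, and hence ergodicity. □

The threshold cannot be chosen independently of $P$.

*Example 2:* Let $m=2$ and $\lambda_1=\lambda_2=\lambda>0$. With probability $\theta>0$ there is a race, and $X$ is $(2,0)$ or $(0,2)$. Otherwise $X$ is $(1+\lambda,1-\lambda)$ or $(1-\lambda,1+\lambda)$. In each case the two outcomes are equally likely. We claim that $\underline g>G^*$ if and only if $\theta<\lambda$.

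A portfolio with finite $G$ has the form $b=(1+s,1-s)/2$ with $|s|<1$. Use the coordinate $b_1v_1-b_2v_2$ on the line $\langle b,v\rangle=1$. Then $Z$ equals $\pm1$ with probability $\theta/2$ each, and equals $s$ otherwise. The two equally likely values of $A$ are $(s\pm\lambda)/(1\pm\lambda s)$. Their half-difference and mean are

$$\Delta=\frac{\lambda(1-s^2)}{1-\lambda^2s^2}\qquad\text{and}\qquad s(1-\lambda\Delta).$$

Convex order requires equal means, that is, $s(\lambda\Delta-\theta)=0$. The test function $|\cdot-s|$ requires $\Delta\le\theta$. Together these force $s=0$ and $\lambda\le\theta$.

Conversely, let $s=0$ and $\lambda\le\theta$. Given $A$, let $Z=\pm1$ with probabilities $(\theta\pm A)/2$, and let $Z=0$ otherwise. This is a martingale coupling, so Theorem 2 gives $\underline g=G^*$. □

## IV. Universal Investment

We now drop all stochastic assumptions. Let $F_n$ be the empirical distribution of $x_1,\dots,x_n$. The *regret* of a policy is $n\underline g(F_n)-\log S_n$. By Theorem 1,

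$$n\underline g(F_n)=\max_\ell\sum_{t=1}^nf_\ell(x_t).\tag{9}$$

*Theorem 5:* There are a policy and a constant $K=K(m,\lambda)$ such that, for every $n$ and every sequence in $\mathbb R^m_+\setminus\{0\}$,

$$\log S_n\ge n\underline g(F_n)-Kn^{1-2/(m+1)}.$$

*Remark 3:* If $n$ is known and the returns come from a known set of $J$ vectors, the regret can be held to $(J-1)\log(n+1)+\kappa$. It suffices to average the policies of Lemma 1, taking one maximizing index for each possible $F_n$.

*Proof:* Put $R=e^\kappa$. Bronshtein's theorem [19] states that, for $0<\delta\le1$, the nonempty compact convex subsets of $[0,R]^m$ have a $\delta$-net in Hausdorff distance of log cardinality at most $K_1\delta^{-(m-1)/2}$, where $K_1=K_1(m,R)$.

Let $\ell$ be a normalized index with set $C$. For $y\in\mathcal Y$, a minimizer of $\langle u,y\rangle$ over $C$ satisfies $(1-\lambda)\|u\|_1\le1+\lambda$. Hence the index $\ell'$ of $C\cap[0,R]^m$ equals $\ell$ on $\mathcal Y$ and is at least $\ell$ elsewhere.

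Choose a member of the net within $\delta$ of $C\cap[0,R]^m$, translate it by $\delta\mathbf 1$, and call its index $\ell''$. Then

$$\ell'(z)\le\ell''(z)\le\ell'(z)+2\delta\|z\|_1,\qquad z\ge0.$$

Thus $\ell''\ge\ell$ everywhere and $\ell''\le(1+2mR\delta)\ell$ on $\mathcal Y$. It follows that $f_{\ell''}\ge f_\ell-2mR\delta$.

For each $n$, take $\delta_n=n^{-2/(m+1)}$. Divide a fraction $1/(n(n+1))$ of the initial wealth equally among the policies of Lemma 1 for the translated $\delta_n$-net. By (9), the regret at time $n$ is at most

$$2mRn\delta_n+K_1\delta_n^{-(m-1)/2}+\log(n(n+1))+\kappa.\qquad\square$$

No larger benchmark of this kind can be attained.

*Corollary 1:* Let $\mathcal X\subset\mathbb R^m_+\setminus\{0\}$ be compact, and let $\Phi$ be a real, weakly lower semicontinuous function of distributions on $\mathcal X$. Some policy satisfies

$$\liminf_{n\to\infty}\Big\{\frac1n\log S_n-\Phi(F_n)\Big\}\ge0$$

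on every sequence in $\mathcal X$ if and only if $\Phi\le\underline g$.

*Proof:* Sufficiency follows from Theorem 5. For necessity, average the given policy with uniform rebalancing. This preserves the guarantee and makes $n^{-1}\log S_n$ uniformly bounded below.

In a stationary ergodic market with marginal $P$, we have $F_n\to P$ almost surely. Lower semicontinuity and Fatou's lemma show that the optimal growth rate of this market is at least $\Phi(P)$. The last assertion of Theorem 1 gives $\Phi(P)\le\underline g(P)$. □

Without costs, logarithmic regret is possible for every $m$. The next theorem shows that this fails for arbitrarily small positive costs.

*Theorem 6:* Let $m\ge5$, and let all cost rates equal $\lambda\in(0,1/3)$. There is a $c=c(m,\lambda)>0$ such that, for every $n\ge2$ and every policy, some sequence has

$$n\underline g(F_n)-\log S_n\ge cn^r-2\kappa,\qquad r=\max\Big\{1-\frac4m,\ 1-\frac2{m-4}\Big\}.$$

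*Remark 4:* The exponents in Theorems 5 and 6 are both $1-2/m+O(m^{-2})$ as $m\to\infty$.

*Proof:* We construct a market in which no policy grows. Its shadow price carries one of $N$ labels, and an index chosen in hindsight can place a separate small bet for each label. The constants $c_i$, $K_2$ and those in $O(\cdot)$ depend only on $m$ and $\lambda$.

Put $k=m-3$, $d=m-4$, $\alpha=1+\lambda$, $\beta=1-\lambda$, $s=\alpha/\beta\in(1,2)$ and $\tau=1+s/2$. Write $y=(y_1,y_2,y_3,z)$ with $z\in\mathbb R^k_+$. Let $\Gamma(z)$ be the geometric mean of the entries of $z$, and put

$$\ell_0(y)=\tfrac12(y_1+y_2)+y_3+\Gamma(z).$$

The space $H=\{v\in\mathbb R^k:\sum_iv_i=0\}$ has dimension $d$, and $\Gamma(z)=\inf_{v\in H}k^{-1}\langle e^{-v},z\rangle$.

Fix $1\le N\le n$. From a grid in $H$, choose $w^0=0,w^1,\dots,w^N$ of maximum norm at most $\log\alpha$, at mutual distances at least $2\delta$ in that norm, where $\delta=c_1N^{-1/d}\le1$.

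*The market.* The shadow price always has the form $y=(y_1,y_1,y_3,\bar z e^{w^j})$ with $\bar z$ a scalar. We call $j$ its label. From such a price, the next day is of one of three types:

| Type | Price relative $x$ | New shadow price $y'$ |
|---|---|---|
| 1 | $(0,\ 0,\ 1+s,\ e^{w^j-w^i})$ | $(\alpha,\alpha,\beta,e^{w^i})$ |
| 2 | $(\tau+\sigma/4,\ \tau-\sigma/4,\ 0,\ \tau e^{w^j})$ | $y^\circ=(\beta,\beta,\alpha,\beta\mathbf 1)$ |
| 3 | $(1+2s,\ 1+2s,\ 0,\ \mathbf 0)$ | $(\beta,\beta,\alpha,\alpha\mathbf 1)$ |

Here $i$ is uniform on $\{1,\dots,N\}$ and $\sigma$ is a fair sign, both drawn afresh. Start at $Y_0=y^\circ$. Define

$$q_1=\frac{y_3}2,\qquad q_2=\frac{\bar z-y_3/2}{\tau\beta},\qquad q_3=\frac{y_1-\bar z+y_3/2}{(1+2s)\beta}.$$

The triple $(y_1,y_3,\bar z)$ is $(\alpha,\beta,1)$, $(\beta,\alpha,\beta)$ or $(\beta,\alpha,\alpha)$. Since $\alpha<2\beta$, all three $q_l$ are positive.

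Choose type $l$ with probability $q_l\ell_0(y')/\ell_0(y)$. The three values of $\ell_0(y')$ are $3$, $2\tau\beta$ and $(1+2s)\beta$, so these probabilities sum to one. A coordinatewise check gives

$$E\Big[\frac{X_tY_t}{\ell_0(Y_t)}\ \Big|\ \text{past}\Big]=\frac{Y_{t-1}}{\ell_0(Y_{t-1})}.$$

By (1), $\langle a_t,Y_t\rangle/\ell_0(Y_t)$ is a supermartingale under every policy. Hence $ES_n\le e^{2\kappa}$, and

$$E\log S_n\le2\kappa.\tag{10}$$

*The index.* Take signs $\theta_1,\dots,\theta_N$, and put $\theta_0=0$. Set $\theta(v)=\theta_j$ if $\|v-w^j\|_\infty<\delta$, and $\theta(v)=0$ if there is no such $j$. For $0<\epsilon\le1/6$, the function

$$\ell(y)=\tfrac12(y_1+y_2)+y_3+\inf_{v\in H}\big\{k^{-1}\langle e^{-v},z\rangle+\epsilon\theta(v)(y_1-y_2)\big\}\tag{11}$$

is a price index, and

$$|\ell(y)-\ell_0(y)|\le\epsilon|y_1-y_2|,\qquad y\ge0.\tag{12}$$

For a given $x$ and $y\in\mathcal Y$, write $U(y)=\ell_0(xy)-\ell_0(y)$. On days of types 1 and 3, respectively,

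$$U(y)=sy_3-\tfrac12(y_1+y_2)\ge\tfrac12|y_1-y_2|,$$

$$U(y)=s(y_1+y_2)-y_3-\Gamma(z)\ge|y_1-y_2|.$$

By (12), replacing $\ell_0$ by $\ell$ changes these differences by at most $\epsilon|y_1-y_2|$ and $6\epsilon|y_1-y_2|$. Therefore $f_\ell(x)\ge0$ on such days.

Consider a day of type 2 that starts with label $j$. Put $\gamma=\beta/(2\ell_0(y^\circ))$. We claim that, if $\epsilon\le c_2\delta^2$ with $c_2$ small enough, then

$$\ell(xy)\ge(1+\epsilon\gamma\sigma\theta_j)\,\ell(y)\qquad\text{for all }y\in\mathcal Y.\tag{13}$$

Let $\rho=\|y-y^\circ\|_\infty$. Here

$$U(y)=\Big(\frac s4+\frac\sigma8\Big)y_1+\Big(\frac s4-\frac\sigma8\Big)y_2-y_3+\frac s2\Gamma(z).$$

This vanishes at the corner $y^\circ$ of $\mathcal Y$. It increases at rate at least $1/(4k)$ as any coordinate moves away from that corner, so $U(y)\ge\rho/(4k)$. By (12), the difference between the two sides of (13) is $U(y)+O(\epsilon)$. Thus (13) holds when $\rho\ge K_2\epsilon$, for a suitable $K_2$.

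Suppose that $\rho<K_2\epsilon$, and evaluate (11) at $xy$. We have $x_1y_1-x_2y_2=\sigma\beta/2+O(\rho)$. For $\|v-w^j\|_\infty<\delta$, the expression in braces is therefore at least

$$\tau\Gamma(z)+\epsilon\theta_j\sigma\beta/2-O(\epsilon\rho).\tag{14}$$

For any other $v$, use $z\ge\beta\mathbf 1$, the identity $\sum_i(w^j_i-v_i)=0$, and the bound $e^\xi-1-\xi\ge\delta^2/3$ for $|\xi|\ge\delta$. The expression in braces is at least

$$\tau\beta\Big(1+\frac{\delta^2}{3k}\Big)-O(\epsilon)\ge\tau\Gamma(z)+\frac{\tau\beta\delta^2}{3k}-O(\epsilon),$$

since $\Gamma(z)\le\beta+\rho$. This exceeds (14) when $c_2$ is small. Hence

$$\ell(xy)\ge\ell_0(xy)+\epsilon\theta_j\sigma\beta/2-O(\epsilon\rho).$$

On the other hand, (12) and $\ell_0(y)=\ell_0(y^\circ)+O(\rho)$ give

$$(1+\epsilon\gamma\sigma\theta_j)\ell(y)=\ell_0(y)+\epsilon\theta_j\sigma\beta/2+O(\epsilon\rho).$$

The difference is at least $\rho/(4k)-O(\epsilon\rho)$, which is nonnegative for small $c_2$. This proves (13). In particular, $f_\ell(x)\ge\epsilon\gamma\sigma\theta_j-\epsilon^2$ on days of type 2.

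*The choice in hindsight.* For $j\ge1$, let $T_j$ be the sum of $\sigma$ over the days of type 2 that start with label $j$. Choose $\theta_j$ so that $\theta_jT_j=|T_j|$. By (9),

$$n\underline g(F_n)\ge\epsilon\gamma\sum_{j=1}^N|T_j|-n\epsilon^2.\tag{15}$$

The types form a three-state Markov chain whose transition probabilities are positive and do not depend on the labels or on $N$. Let $M$ count the days of type 2 that immediately follow a day of type 1. Then $EM\ge c_3n$.

Given the types, $T_j$ is a sum of $M$ independent variables, each equal to $\pm1$ with probability $1/(2N)$ apiece and to zero otherwise. Its conditional second moment is $M/N$, and its conditional fourth moment is at most $M/N+3(M/N)^2\le4Mn/N^2$. Hölder's inequality, in the form $E|T|\ge(ET^2)^{3/2}(ET^4)^{-1/2}$, gives

$$E\sum_j|T_j|\ge\tfrac12\sqrt{N/n}\;EM\ge\tfrac12c_3\sqrt{nN}.$$

Suppose that $n^{d/(d+4)}\le N\le n$, so that $N^{-2/d}\le\sqrt{N/n}$. Take $\epsilon=c_4N^{-2/d}$ with $c_4$ small. Then (10) and (15) give

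$$E\big[n\underline g(F_n)-\log S_n\big]\ge c_5\sqrt n\,N^{1/2-2/d}-2\kappa.$$

The choices $N=\lceil n^{d/(d+4)}\rceil$ and $N=n$ give the exponents $1-4/m$ and $1-2/(m-4)$. Some sequence has regret at least as large as the expectation. □

## V. Conclusion

Under proportional costs, the growth rate guaranteed by a distribution of returns is

$$\underline g(P)=\max_\ell\,E\inf_{y\in\mathcal Y}\log\frac{\ell(Xy)}{\ell(y)},$$

where $\ell$ ranges over concave price indices. Linear indices correspond to constant rebalanced portfolios. They suffice for horse races at all costs, and for any fixed distribution without redundant assets at small enough costs. In these cases the Blum–Kalai benchmark is the best that the empirical distribution can guarantee. In general $\underline g$ can be strictly larger, and under the conditions of Theorem 6 attaining it requires polynomial regret.

Three questions remain. The regret exponents in Theorems 5 and 6 do not match, and we have no polynomial lower bound for $m\le4$. We do not know whether Theorem 4 needs its spanning hypothesis. Finally, the universal policy averages over a very large family of convex sets, and we have not found an efficient implementation.

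## References

[1] G. N. Iyengar and T. M. Cover, "Growth optimal investment in horse race markets with costs," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, pp. 2675–2683, 2000.

[2] J. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, pp. 917–926, 1956.

[3] P. H. Algoet and T. M. Cover, "Asymptotic optimality and asymptotic equipartition properties of log-optimum investment," *Ann. Probab.*, vol. 16, no. 2, pp. 876–898, 1988.

[4] T. M. Cover, "Universal portfolios," *Math. Finance*, vol. 1, no. 1, pp. 1–29, 1991.

[5] E. Ordentlich and T. M. Cover, "The cost of achieving the best portfolio in hindsight," *Math. Oper. Res.*, vol. 23, no. 4, pp. 960–982, 1998.

[6] M. I. Taksar, M. J. Klass, and D. Assaf, "A diffusion model for optimal portfolio selection in the presence of brokerage fees," *Math. Oper. Res.*, vol. 13, no. 2, pp. 277–294, 1988.

[7] C. Bayer and B. Veliyev, "Utility maximization in a binomial model with transaction costs: A duality approach based on the shadow price process," arXiv:1209.5175, 2012.

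[8] W. Bahsoun, I. V. Evstigneev, and M. I. Taksar, "Growth-optimal investments and numeraire portfolios under transaction costs: An analysis based on the von Neumann–Gale model," arXiv:0909.4730, 2009.

[9] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, vol. 35, pp. 193–205, 1999.

[10] G. Iyengar, "Universal investment in markets with transaction costs," *Math. Finance*, vol. 15, no. 2, pp. 359–371, 2005.

[11] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *J. Econ. Theory*, vol. 66, pp. 178–197, 1995.

[12] J. Cvitanić and I. Karatzas, "Hedging and portfolio optimization under transaction costs: A martingale approach," *Math. Finance*, vol. 6, pp. 133–165, 1996.

[13] E. R. Fernholz, *Stochastic Portfolio Theory*. New York: Springer, 2002.

[14] C. Kardaras and S. Robertson, "Ergodic robust maximization of asymptotic growth," *Ann. Appl. Probab.*, vol. 31, no. 4, pp. 1787–1819, 2021.

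[15] S. Mannor and N. Shimkin, "The empirical Bayes envelope and regret minimization in competitive Markov decision processes," *Math. Oper. Res.*, vol. 28, no. 2, pp. 327–345, 2003.

[16] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.

[19] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.
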